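\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\rr}{{\bf R}}
\newcommand{\nn}{{\bf N}}
\newcommand{\zz}{{\bf Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\finis}{\hfill$\square$}

\begin{document}
\parindent=0pt
\parskip=.2cm

\begin{center}
\Large\bf Local stabilizability is necessary and sufficient for global input-to-state stabilization in the generalized triangular form
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract:} We study systems of the generalized triangular form (GTF) with vector controls, disturbances and arbitrary switching. The dynamics is assumed to be bounded and uniformly continuous while the variables other than time stay in a compact set. Each link is assumed to be unbounded in every direction, uniformly in time and in bounded disturbances. For periodic systems whose perturbations are added to the links, this means that the image of each link has full convex hull. We prove that such a system admits global uniform input-to-state stabilization by a continuous time-varying feedback if and only if it admits local input-to-state stabilization. Every local stabilizer extends from a neighborhood of the origin to a global one of the same smoothness. Thus the smoothness, periodicity, surjectivity and regularity hypotheses of a theorem of Dashkovskiy and Pavlichkov are not needed. Under an explicit condition on the leading terms at the origin, which allows an uncontrollable linearization, we also obtain input-to-state stability with an arbitrarily short settling time that does not depend on the initial state.

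\section{INTRODUCTION}

In a triangular system $\dot x_i=f_i(t,x_1,\dots,x_{i+1})$, each variable $x_{i+1}$ acts on the preceding one through the \emph{link} $x_{i+1}\mapsto f_i$. When the links are smoothly invertible, the system can be linearized \cite{kor} or stabilized by backstepping \cite{kkk}. In the generalized triangular form (GTF) the links are only required to be surjective. Korobov and Pavlichkov \cite{kp} proved global controllability for this class, and Pavlichkov and Ge \cite{pg} proved global asymptotic stabilizability by periodic feedback. Finite-time synthesis by the controllability function method was studied in \cite{kps}.

Dashkovskiy and Pavlichkov \cite{dp} added disturbances and obtained a semi-uniform version of Sontag's input-to-state stability (ISS) \cite{sontag}. Their theorem concerns the system
\begin{equation}\label{old}
\dot x_i=f_i^0(t,x_1,\dots,x_{i+1})+d_i(t)\Phi_i(t,x_1,\dots,x_i),\qquad i=1,\dots,n,\quad x_{n+1}=u,
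\end{equation}
with scalar $x_i$. The data are periodic in $t$, of class $C^{n+1}$, and vanish at the equilibrium. The links are surjective, and they are \emph{regular}: $\partial f_i^0/\partial x_{i+1}\ne0$ at the equilibrium for all $t$. Subsequent papers \cite{dp12,pdp} obtained uniform ISS for vector states, arbitrary switching, interconnections and dynamic uncertainties, together with gain assignment results. To our knowledge, periodicity, surjectivity and regularity at the equilibrium are kept in all these ISS theorems for the GTF. Links that degenerate at the equilibrium have been treated locally \cite{cp,ca}, and globally under additional structural hypotheses \cite{tsinias,ql}.

The purpose of this paper is to find the exact condition that should replace regularity. Under two standing assumptions, A1 and A2 below, which are weaker than the remaining hypotheses of \cite{dp}, Theorem \ref{T1} shows that the only obstruction to global ISS stabilization is the local one. For periodic systems without switching, it is enough to stabilize the undisturbed system locally by a periodic feedback (Corollary \ref{C1}). Theorem \ref{T2} solves the local problem when the links have suitable homogeneous leading terms, and gives global ISS with any prescribed settling time. We do not treat the interconnections and dynamic uncertainties of \cite{dp12,pdp}.

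The proofs use several known ideas. Fast switching among finitely many control values is used in \cite{pg,dp}. It also underlies the passage from a control Lyapunov function to a time-varying feedback, due to Coron and Rosier \cite{cr} and extended by Karafyllis and Tsinias \cite{kt}. Our Lemma \ref{L2} is a version of that passage in which a corrector, as in averaging theory, keeps the Lyapunov function smooth and strict. Time-varying laws that unite a given local controller with a given global one were studied by Prieur and Praly \cite{pp}. Finite-time stabilization over a sequence of shrinking time intervals appears in \cite{cn}.

The new ingredient is Theorem \ref{T3}, a backstepping construction which needs no information at the origin. It gives a Lyapunov function with an arbitrary decay rate above an arbitrarily low level. This function equals a prescribed quadratic form at sampling instants, and never exceeds that form by more than $\eps$. These properties allow any local controller to be inserted.

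\section{PRELIMINARIES}

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the standard scalar product and norm. A \emph{Euclidean norm} is a norm $|x|_*=\langle Px,x\rangle^{1/2}$ with $P$ symmetric and positive definite. The classes $\K_\infty$ and $\KL$ have their usual meaning. We often use that a nondecreasing function $[0,\infty)\to[0,\infty)$ which tends to $0$ at $0$ is majorized by a function of class $\K_\infty$. We fix a $C^\infty$ function $\sigma:\rr\to[0,1]$ with $\sigma=0$ on $(-\infty,0]$ and $\sigma=1$ on $[1,\infty)$.

A map $g(t,\zeta)$ is of \emph{class $\UC$} if it is bounded and uniformly continuous on $\rr\times Q$ for every compact set $Q$ of values of $\zeta$. Every continuous map which is periodic in $t$ is of class $\UC$.

Let $\Theta$ be a compact subset of a Euclidean space. For $w=(d,\theta)\in\rr^{m_0}\times\Theta$ we put $|w|:=|d|$. An \emph{input} is a measurable function $w(\cdot)$ with $\|w\|:=\mathop{\rm ess\,sup}|d(t)|<\infty$. Here $d$ is the disturbance, and $\theta$ is an unknown time-varying parameter or switching signal. Consider
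\begin{equation}\label{gen}
\dot x=F(t,x,w),\qquad x\in\rr^N,\quad F\in\UC .
\end{equation}
A solution means a forward maximal Carath\'eodory solution. Uniqueness is not assumed. All estimates refer to all solutions, all initial times $t_0\in\rr$ and all $\theta(\cdot)$, and they include the existence of the solution on the interval concerned.

\begin{definition}{\em
System (\ref{gen}) is \emph{uniformly ISS} if there are $\beta\in\KL$ and $\gamma\in\K_\infty$ such that
\begin{equation}\label{iss}
|x(t)|\le\beta(|x(t_0)|,t-t_0)+\gamma(\|w\|)\qquad\mbox{for all } t\ge t_0 .
\end{equation}
It is \emph{locally ISS with radius} $r_0>0$ if (\ref{iss}) holds whenever $|x(t_0)|\le r_0$ and $\|w\|\le r_0$.}
\end{definition}

Uniform ISS implies the semi-uniform ISS used in \cite{dp}.

\begin{definition}\label{D2}{\em
Let (\ref{gen}) be locally ISS with radius $r_0$. A number $T>0$ is a \emph{return time} if there are a Euclidean norm $|\cdot|_*\ge|\cdot|$ and numbers $0<r'<r\le r_0$, $0<d_0\le r_0$, $0<\tau\le T/3$ with the following property. If $j\in\zz$, $t_0\in[jT,jT+\tau]$, $|x(t_0)|_*\le r$ and $\|w\|\le d_0$, then
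\[
|x(t)|_*\le r'\qquad\mbox{whenever } |t-(j+1)T|\le\tau .
\]}
\end{definition}

\emph{Every sufficiently large $T$ is a return time.} Indeed, if $\beta(r_0,T/3)\le r_0/4$, take the standard norm, $r=r_0$, $r'=r_0/2$, $\tau=T/3$, and $d_0\le r_0$ with $\gamma(d_0)\le r_0/4$.

The next lemma is a form of the classical theorem on total stability (compare \cite{sw}). We include a proof because $F$ may be merely continuous.

\begin{lemma}\label{L1}
Let the origin of (\ref{gen}) be locally uniformly asymptotically stable for $d=0$. That is, for some $r_1>0$ and $\beta\in\KL$, we have $|x(t)|\le\beta(|x(t_0)|,t-t_0)$ whenever $d=0$ and $|x(t_0)|\le r_1$. Then (\ref{gen}) is locally ISS in each of the following cases:

(a) $F$ is periodic in $t$ and independent of $\theta$;

(b) $F(t,x,0,\theta)$ is Lipschitz in $x$ near $0$, uniformly in $(t,\theta)$.
\end{lemma}

{\bf Proof.} In case (b), decrease $r_1$ so that the Lipschitz condition holds for $|x|\le\beta(r_1,0)+r_1$. Fix $\eta\in(0,r_1/2]$ and $L>0$ with $\beta(r_1,L)\le\eta$. There is $\delta>0$ such that $|x(t_0)|\le r_1$ and $\|w\|\le\delta$ imply
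\[
|x(t)|<\beta(|x(t_0)|,t-t_0)+\eta\qquad\mbox{on } [t_0,t_0+L].
\]
In case (b) this follows from Gronwall's inequality. In case (a), suppose it fails. Then there are solutions with $\|w_\nu\|\to0$ and with initial times in one period which reach equality within time $L$. Up to the first instant of equality they are uniformly bounded and uniformly Lipschitz. A subsequence converges to a solution with $d=0$ which also reaches equality, and this is impossible.

By induction, $|x(t_0+jL)|\le2\eta\le r_1$ for all $j\ge1$. Hence
\[
|x(t)|-\beta(|x(t_0)|,t-t_0)\le\beta(2\eta,0)+\eta\qquad\mbox{for all } t\ge t_0 .
\]
The right side tends to $0$ with $\eta$, which gives (\ref{iss}) locally. \finis

\section{MAIN RESULT}

The object of the paper is the system
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dot x_1=f_1(t,x_1,x_2,w)\\
\dot x_2=f_2(t,x_1,x_2,x_3,w)\\
\ldots\\
\dot x_n=f_n(t,x_1,\dots,x_n,u,w),
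\end{array}\right.
\end{equation}
briefly $\dot x=f(t,x,u,w)$, where $x_i\in\rr^{m_i}$, $x\in\rr^N$ and $u=x_{n+1}\in\rr^{m_{n+1}}$. The dimensions $m_i$ are arbitrary. We write $f_i(t,z,y,w)$ with $z=(x_1,\dots,x_i)$ and $y=x_{i+1}$.

A \emph{feedback} is a map $u:\rr\times\rr^N\to\rr^{m_{n+1}}$ of class $\UC$ with $u(t,0)=0$. A controller given only on a ball around $0$ is regarded as a feedback after multiplication by a smooth cut-off function. Our assumptions are the following.

\begin{enumerate}
\item[A1:] $f$ is of class $\UC$.
\item[A2:] For every $R>0$ there is $R'>0$ with the following property. For all $i$, all $t\in\rr$, all $|z|\le R$ and every unit vector $p\in\rr^{m_i}$, there is $y$ with $|y|\le R'$ such that
\[
\langle p,f_i(t,z,y,w)\rangle\le-R\qquad\mbox{whenever } |w|\le R .
\]
\item[A3:] There is a feedback $k$ such that the \emph{local loop} $\dot x=f(t,x,k(t,x),w)$ is locally ISS.
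\end{enumerate}

Suppose that $f_i=f_i^0(t,z,y)+\Psi_i(t,z,w)$ with continuous terms which have a common period in $t$. Then A1 holds, and A2 is equivalent to
\begin{equation}\label{conv}
\mathop{\rm conv}f_i^0(t,z,\rr^{m_{i+1}})=\rr^{m_i}\qquad\mbox{for all } i,t,z .
\end{equation}
Indeed, (\ref{conv}) says that the image lies in no half-space. This gives a suitable $y$ for each $(t,z,p)$, and by continuity and compactness finitely many values of $y$ suffice for a given $R$. In particular, surjective links satisfy A2.

The next example shows why one has to admit feedbacks which are time-varying and not smooth.

{\bf Example 1.} The following is a degenerate variant of an example from \cite{kp,pg,dp}:
\begin{equation}\label{ex1}
\dot x_1=(x_1^2+x_2^2-1)(x_2^3-x_1)+d_1,\qquad \dot x_2=u+d_2 .
\end{equation}
Let $d=0$. No periodic $C^1$ feedback stabilizes (\ref{ex1}) even locally, since the linearization contains the equation $\dot x_1=x_1$. No continuous feedback $u(x)$ stabilizes it globally, by the degree argument of those papers: the closed-loop field is vertical on the unit circle, whereas global asymptotic stability forces it to have degree one there. Theorem \ref{T2} below applies to (\ref{ex1}).

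\begin{theorem}\label{T1}
Let (\ref{sys}) satisfy A1 and A2. Then some feedback makes (\ref{sys}) uniformly ISS if and only if A3 holds.

More precisely, let $k$ be as in A3, with radius $r_0$ and functions $\beta,\gamma$ in (\ref{iss}). Let $T$ be a return time of the local loop, and let $\gamma_0\in\K_\infty$ be arbitrary. Then there is a feedback $u$ with the following properties.
\begin{enumerate}
\item[(i)] $u=k$ on $\rr\times B$ for some ball $B$ centered at $0$. For $0\le\mu\le\infty$, $u$ is of class $C^\mu$ on every open set on which $k$ is. If $f$ and $k$ have a common period $T_0\in T\nn$, then $u$ is $T_0$-periodic.
\item[(ii)] The closed loop is uniformly ISS. Moreover, there is $\gamma_1\in\K_\infty$ such that, for all initial states and inputs,
\begin{equation}\label{forget}
|x(t)|\le\beta(r_0,t-t_0-2T)+\gamma_1(\|w\|)\qquad\mbox{for } t\ge t_0+2T .
\end{equation}
\item[(iii)] For all initial states and inputs, $|x(jT)|\le\max\{r_0,\gamma_0(\|w\|)\}$ whenever $j\in\zz$ and $jT\ge t_0+T$.
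\item[(iv)] Let $d_0$ be as in Definition \ref{D2}. For every solution with $\|w\|\le d_0$ there is $t_1\in[t_0,t_0+2T]$ such that $|x(t_1)|\le r_0$ and $x$ solves the local loop on $[t_1,\infty)$.
\end{enumerate}
\end{theorem}

In the cases covered by Lemma \ref{L1}, A3 can be checked on the undisturbed system. For periodic systems this gives the following statement.

\begin{corollary}\label{C1}
Let $f$ be continuous, $T_0$-periodic in $t$ and independent of $\theta$, and let A2 hold.

(a) Let $0\le\mu\le\infty$, and consider the feedbacks of class $C^\mu$ with a period in $T_0\nn$. One of them makes (\ref{sys}) uniformly ISS if and only if one of them makes the origin locally uniformly asymptotically stable for $d=0$.

(b) Suppose that $f(t,x,u,0)=A(t)x+B(t)u+o(|x|+|u|)$ uniformly in $t$, and that the system $\dot x=(A(t)+B(t)K(t))x$ is exponentially stable, where $A,B,K$ are continuous and $T_0$-periodic. Then some $T_0$-periodic feedback of class $C^\infty$ makes (\ref{sys}) uniformly ISS.
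\end{corollary}

Part (b) contains the main theorem of \cite{dp}. To see this, move the equilibrium of (\ref{old}) to the origin. By regularity, $x_1,\dot x_1,\dots,x_1^{(n-1)}$ are periodic linear coordinates for the linearized system. In them it is a chain of integrators up to a periodic feedback transformation, so $K$ exists. The condition $\Phi_i(t,0)=0$ is not needed. In part (a), the period of the global feedback may be a multiple of the period of the local one. We do not know whether this can always be avoided.

The following explicit condition allows degenerate links.

\begin{enumerate}
\item[A4:] There are $L\ge0$, real numbers $p_i\ge1$, and maps $g_i(t,y,\theta)$ of class $\UC$ which satisfy A2 in place of $f_i$, such that $g_i(t,sy,\theta)=s^{p_i}g_i(t,y,\theta)$ for $s>0$ and
\[
|f_i(t,z,y,0,\theta)-g_i(t,y,\theta)|\le L|z|+o(|y|^{p_i})
\]
for $(z,y)$ in a neighborhood of $0$. The term $o(|y|^{p_i})$ is uniform in $(t,z,\theta)$.
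\end{enumerate}

\begin{theorem}\label{T2}
Let (\ref{sys}) satisfy A1, A2 and A4, and let $T>0$ be arbitrary. Then there are a feedback $u$, of class $C^\infty$ outside the points $(jT,0)$, $j\in\zz$, and a function $\gamma_2\in\K_\infty$ such that the closed loop is uniformly ISS and, for all initial states and inputs,
\[
|x(t)|\le\gamma_2(\|w\|)\qquad\mbox{for all } t\ge t_0+4T .
\]
In particular, for $d=0$ every solution vanishes from time $t_0+4T$ on. If $f$ has a period $T_0\in T\nn$, then $u$ is $T_0$-periodic.
\end{theorem}

The hypotheses of \cite{dp} imply A4 with all $p_i=1$. System (\ref{ex1}) satisfies A4 with $g_1=-y^3$ and $g_2=y$.

{\bf Example 2.} Let $x_1\in{\bf C}^2$, $x_2,u\in{\bf C}$, $\theta\in[1,2]$, and
\[
\dot x_1=x_1+\theta\,\bigl(2+\sin t\,\sin(\sqrt2\,t)\bigr)\,\bigl(|x_2|^2x_2,\;x_2^3\bigr)+d_1,\qquad \dot x_2=u+d_2 .
\]
This system is not periodic. Its first link has zero derivative at the origin, and its image is a surface in $\rr^4$. For a unit vector $p$, the function $\varphi\mapsto\langle p,(e^{i\varphi},e^{3i\varphi})\rangle$ has mean zero and is not identically zero. Its minimum is therefore negative, uniformly in $p$ by compactness. Hence A1, A2 and A4 hold, and Theorem \ref{T2} applies.

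{\bf Remark.} A3 does not follow from A1 and A2, as the equation $\dot x=x+\max\{|u|-1,0\}\mathop{\rm sign}u$ shows. A2 cannot be omitted, as $\dot x=\arctan u+d$ shows. The bound (iii) cannot be required at all times: for $\dot x_1=x_2+d$, $\dot x_2=u$ with constant $d$, boundedness of $x_1$ forces $\limsup_{t\to\infty}|x_2(t)|\ge|d|$.

\section{BACKSTEPPING DESIGN}

The design is carried out on one time interval, for a compact family of systems at once. Let $\Xi$ be a compact metric space, let $T>0$, and put
\[
X=\Xi\times[0,T]\times\rr^N,\qquad E=\Xi\times\{0,T\}\times\rr^N .
\]
A function of $q=(\xi,t,x)\in X$ is called \emph{smooth} if its partial derivatives of all orders $\ge0$ in $(t,x)$ exist and are continuous on $X$. A real function $U$ is \emph{proper} if all the sets $\{U\le c\}$ are compact. Consider the triangular systems
\begin{equation}\label{fam}
\dot x_i=f_i(\xi,t,x_1,\dots,x_{i+1},w),\qquad i=1,\dots,n,\quad x_{n+1}=u,
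\end{equation}
under the following assumptions.
\begin{enumerate}
\item[A1$'$:] The maps $f_i$ are jointly continuous.
\item[A2$'$:] For all $i$, all $(\xi,t,z)$, all $p\ne0$ and all $R>0$, there is $y$ such that $\langle p,f_i(\xi,t,z,y,w)\rangle\le-R$ whenever $|w|\le R$.
\end{enumerate}
For a smooth function $U$ we write $\dot U(q,u,w)=\partial_tU(q)+\langle\partial_xU(q),f(q,u,w)\rangle$. All the results of Section 3 follow from the next theorem, which is proved in Section 5.

\begin{theorem}\label{T3}
Let (\ref{fam}) satisfy A1$\,'$ and A2$\,'$. Let $|\cdot|_*$ be a Euclidean norm, let $\eps>0$, and let $\rho:\rr\to(0,\infty)$ be continuous and nondecreasing. Then there are smooth maps $U:X\to\rr$ and $v:X\to\rr^{m_{n+1}}$ such that
\begin{enumerate}
\item[(a)] $U=|x|_*^2$ on $E$, and $v=0$ in a neighborhood of $E$;
\item[(b)] $U$ is proper, and $U\le|x|_*^2+\eps$ on $X$;
\item[(c)] $\dot U(q,v(q),w)<-\rho(U(q))$ whenever $U(q)\ge\eps$ and $|w|\le\rho(U(q))$.
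\end{enumerate}
\end{theorem}

{\bf Proof of Theorem \ref{T1}.} A uniformly ISS system is locally ISS, so A3 is necessary. Since return times exist, it remains to construct $u$ with properties (i)--(iv).

\emph{Step 1: the feedback.} Let $|\cdot|_*,r',r,d_0,\tau$ be as in Definition \ref{D2}. Put
\[
\eps=(r^2-r'^2)/4,\qquad c=r'^2+\eps,\qquad\mbox{so that}\quad c+2\eps=r^2-\eps .
\]
Fix $R>r$ such that $|x(t)|_*<R$ along all solutions of the local loop with $|x(t_0)|\le r_0$ and $\|w\|\le r_0$. Choose a continuous nondecreasing function $\rho\ge d_0$ such that
\begin{equation}\label{rho}
\rho(s)\ge\gamma_0^{-1}(\sqrt s)\quad\mbox{for } s\ge0,\qquad\int_0^\infty\frac{ds}{\rho(s)}<\frac\tau2 .
\end{equation}

For $j\in\zz$, let $\xi_j$ be the map $(t,x,u,w)\mapsto f(jT+t,x,u,w)$, $t\in[0,T]$. Let $\Xi$ be the closure of $\{\xi_j\}$ in the metrizable topology of uniform convergence on compact sets. By A1 and the Arzel\`a--Ascoli theorem, $\Xi$ is compact. The systems $\dot x=\xi(t,x,u,w)$, $\xi\in\Xi$, are triangular and satisfy A1$'$. They satisfy A2$'$ as well, because the bound $|y|\le R'$ allows us to pass to the limit in A2.

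Apply Theorem \ref{T3}. For $t\in[jT,(j+1)T]$ put
\[
U(t,x)=U(\xi_j,t-jT,x),\qquad v(t,x)=v(\xi_j,t-jT,x).
\]
By (a), these definitions agree at the endpoints, $U$ is locally Lipschitz, and $v$ is of class $C^\infty$. Since $\Xi$ is compact, $v\in\UC$. By (b), there is a nondecreasing function $\psi$ such that $U(t,x)\le s$ implies $|x|\le\psi(s)$.

Let $M$ bound $|f(t,x,u,w)|_*$ for $t\in\rr$, $|x|_*\le r$, $|w|\le d_0$ and $u$ on the segment joining $k(t,x)$ to $v(t,x)$. Choose $\delta\in(0,\tau)$ with
\begin{equation}\label{delta}
M\delta<r-\sqrt{r^2-\eps}.
\end{equation}
Take a $T$-periodic $C^\infty$ function $\ell:\rr\to[c,R^2]$ with $\ell=c$ on $[-\tau/2,0]$ and $\ell=R^2$ on $[\delta,T-\tau]$. Define
\begin{equation}\label{u}
u(t,x)=k(t,x)+\sigma\!\left(\frac{|x|_*^2-\ell(t)}{\eps}\right)\bigl(v(t,x)-k(t,x)\bigr).
\end{equation}
This is a feedback. It equals $k$ where $|x|_*^2\le\ell(t)$, and it equals $v$ where $|x|_*^2\ge\ell(t)+\eps$. If $f$ has period $mT$, then $\xi_{j+m}=\xi_j$, so $v$ has period $mT$. This proves (i).

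\emph{Step 2: global bounds.} Let $x(\cdot)$ solve the closed loop, and put $Y(t)=U(t,x(t))$. Let $\Lambda=0$ if $\|w\|\le d_0$, and $\Lambda=\gamma_0(\|w\|)^2$ otherwise. Then $Y\ge\Lambda$ implies $\rho(Y)\ge\|w\|$. By (b), $Y\ge\ell+2\eps$ implies $u=v$. So (c) gives
\begin{equation}\label{dec}
\dot Y\le-\rho(Y)\qquad\mbox{for almost all $t$ such that } Y(t)\ge\max\{\ell(t)+2\eps,\Lambda\}.
\end{equation}
It follows that
\begin{equation}\label{b1}
Y(t)\le\max\{|x(t_0)|_*^2+\eps,\;R^2+2\eps,\;\Lambda\}\qquad\mbox{for } t\ge t_0 .
\end{equation}
In particular, the solution is bounded and exists for all $t\ge t_0$. By (\ref{rho}), a positive function cannot satisfy $\dot Y\le-\rho(Y)$ throughout an interval of length $\tau/2$. Hence
\begin{equation}\label{b2}
Y(t)\le\max\{R^2+2\eps,\Lambda\}\qquad\mbox{for } t\ge t_0+\tau/2 .
\end{equation}
The same argument on $[jT-\tau/2,jT]$, where $\ell=c$, together with (a), gives
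\begin{equation}\label{b3}
|x(jT)|_*^2=Y(jT)\le\max\{r^2-\eps,\Lambda\}\qquad\mbox{for } jT\ge t_0+\tau/2 .
\end{equation}
This proves (iii).

\emph{Step 3: capture by the local controller.} Let $\|w\|\le d_0$. Let $jT$ be the first multiple of $T$ with $jT\ge t_0+\tau/2$, and put $t_1=jT+\delta$. Then $t_1\le t_0+2T$. By (\ref{b3}) and (\ref{delta}), $|x(t_1)|_*\le r$.

Let $\bar x$ be any solution of the local loop with this input and with $|\bar x(t_1)|_*\le r$. By Definition \ref{D2} and induction on $i$, we have $|\bar x(t)|_*^2\le r'^2<c$ whenever $|t-iT|\le\tau$ for an integer $i>j$. At all other times $t\ge t_1$ we have $\ell(t)=R^2$. Therefore
\begin{equation}\label{inside}
|\bar x(t)|_*^2<\ell(t)\qquad\mbox{for all } t\ge t_1 .
\end{equation}
Suppose that $|x(t)|_*^2$ reaches $\ell(t)$ after $t_1$, and let $t_2$ be the first such instant. On $[t_1,t_2]$ the function $x$ solves the local loop. Its restriction to this interval extends to a maximal solution $\bar x$ of that loop, which contradicts (\ref{inside}). So $u=k$ along $x$ for all $t\ge t_1$, and (iv) holds.

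\emph{Step 4: the ISS estimate.} Put $s=\max\{|x(t_0)|,\|w\|\}$. By (\ref{b1}), $\sup_t|x(t)|$ is bounded by a finite nondecreasing function of $s$. If $s$ is small, then all solutions of the local loop with these data stay in $\{|x|_*\le r'\}$. The argument at the end of Step 3 then shows that $x$ is one of them, so $|x(t)|\le\beta(s,0)+\gamma(s)$. Consequently there is $\Upsilon\in\K_\infty$ such that, for all solutions,
\begin{equation}\label{ugs}
|x(t)|\le\Upsilon(\max\{|x(t_0)|,\|w\|\})\qquad\mbox{for } t\ge t_0 .
\end{equation}
Now let $t\ge t_0+2T$. If $\|w\|\le d_0$, then (iv) gives $|x(t)|\le\beta(r_0,t-t_0-2T)+\gamma(\|w\|)$. If $\|w\|>d_0$, then (\ref{b2}) gives $|x(t)|\le\psi(\max\{R^2+2\eps,\gamma_0(\|w\|)^2\})$. Hence (\ref{forget}) holds with some $\gamma_1\in\K_\infty$, and we may take $\gamma_1\ge\Upsilon$. Combining (\ref{forget}) with (\ref{ugs}) and using $\min\{a,b\}\le\sqrt{ab}$, we obtain (\ref{iss}) with the gain $\gamma_1$ and the $\KL$ function
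\[
\beta_1(s,t)=\Upsilon(s)e^{2T-t}+\sqrt{\Upsilon(s)\,\beta(r_0,\max\{t-2T,0\})}.
\]
This proves (ii). \finis

{\bf Proof of Corollary \ref{C1}.} (a) Necessity follows by putting $d=0$. Conversely, a periodic local stabilizer $k$ satisfies A3 by Lemma \ref{L1}(a). Apply Theorem \ref{T1}, taking for $T$ a large multiple of a common period of $f$ and $k$ in $T_0\nn$.

(b) The monodromy matrix depends continuously on $K$, so we may assume that $K$ is of class $C^\infty$. Put $k=K(t)x$. By the principle of linearized stability and Lemma \ref{L1}(a), A3 holds. Let $G(t,t_0)$ be the transition matrix of $A+BK$. The spectral radius of $G(T_0,0)$ is less than $1$, so this matrix is a strict contraction in some Euclidean norm $|\cdot|_*\ge|\cdot|$. By continuity, there are $\lambda<1$ and $\tau\in(0,T_0/3]$ such that
\[
|G(t,t_0)x|_*\le\lambda|x|_*\qquad\mbox{for } t_0\in[0,\tau],\quad|t-T_0|\le\tau .
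\]
Choose first $r$ and then $d_0$ small enough. Variation of constants and Gronwall's inequality then give $|x(t)-G(t,t_0)x(t_0)|_*\le(1-\lambda)r/2$ whenever $|x(t_0)|_*\le r$, $\|w\|\le d_0$ and $0\le t-t_0\le2T_0$. By periodicity, $T_0$ is a return time, with $r'=(1+\lambda)r/2$. Apply Theorem \ref{T1} with $T=T_0$. \finis

{\bf Proof of Theorem \ref{T2}.} We use Theorem \ref{T3} at a sequence of shrinking scales to build a local controller for which the given $T$ is a return time.

\emph{Step 1: rescaling.} Put $a_{n+1}=1$ and $a_i=1+p_ia_{i+1}$, so that $a_1>\dots>a_{n+1}$. Let $\Delta_sx=(s^{a_1}x_1,\dots,s^{a_n}x_n)$. For $j\in\zz$ and $\nu\ge1$ put
\[
s_\nu=2^{-\nu-1}T,\qquad t_{j,\nu}=(j+1)T-2s_\nu .
\]
Then $t_{j,1}=jT+T/2$, $t_{j,\nu+1}=t_{j,\nu}+s_\nu$, and $t_{j,\nu}\to(j+1)T$ as $\nu\to\infty$. On $[t_{j,\nu},t_{j,\nu+1}]$ substitute
\begin{equation}\label{scale}
t=t_{j,\nu}+s_\nu\tilde t,\qquad x=\Delta_{s_\nu}\tilde x,\qquad u=s_\nu\tilde u,\qquad\tilde t\in[0,1].
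\end{equation}
For $d=0$ the right side of the system becomes
\[
\xi^{j,\nu}(\tilde t,\tilde x,\tilde u,\theta)=s_\nu\Delta_{s_\nu}^{-1}f(t_{j,\nu}+s_\nu\tilde t,\Delta_{s_\nu}\tilde x,s_\nu\tilde u,0,\theta).
\]
The $i$th equation has been multiplied by $s_\nu^{1-a_i}=s_\nu^{-p_ia_{i+1}}$, and $|(x_1,\dots,x_i)|\le s_\nu^{a_i}|\tilde x|$ when $s_\nu\le1$. So A4 gives
\begin{equation}\label{lim}
\xi_i^{j,\nu}(\tilde t,\tilde x,\tilde u,\theta)-g_i(t_{j,\nu}+s_\nu\tilde t,\tilde x_{i+1},\theta)\to0\qquad\mbox{as }\nu\to\infty,
\end{equation}
uniformly in $j$ and on compact sets, where $\tilde x_{n+1}=\tilde u$.

Every sequence of the maps $\xi^{j,\nu}$ has a subsequence which converges, uniformly on compact sets, to a triangular map satisfying A2$'$. If $\nu$ is constant along a subsequence, this follows from A1 and A2, as in the proof of Theorem \ref{T1}. If $\nu\to\infty$, it follows from (\ref{lim}) and the same two properties of the $g_i$. Thus the closure $\Xi$ of $\{\xi^{j,\nu}\}$ is compact, and A1$'$, A2$'$ hold for the family
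\begin{equation}\label{resc}
d\tilde x/d\tilde t=\xi(\tilde t,\tilde x,\tilde u,\theta)+e,\qquad\xi\in\Xi,
\end{equation}
in which $e\in\rr^N$ plays the role of the disturbance.

\emph{Step 2: the local controller.} Put $\lambda=2^{-a_1}$. Apply Theorem \ref{T3} to (\ref{resc}) on $[0,1]$, with the standard norm, $\eps=\lambda^2/3$ and $\rho\equiv1$. Choose $R\ge1$ such that $U\le2$ implies $|\tilde x|\le R$. Take a $C^\infty$ function $\zeta(\tilde x)$ which equals $1$ for $2\eps\le|\tilde x|^2\le R^2$ and vanishes for $|\tilde x|^2\le\eps$ and for $|\tilde x|\ge2R$. By (b), $\zeta=1$ on $\{3\eps\le U\le2\}$. On this set the control $\tilde u=\zeta v$ gives $\dot U<-1$ whenever $|e|\le1$. In view of (a), for this control,
\begin{equation}\label{contr}
|\tilde x(0)|\le1,\quad|e|\le1\quad\Longrightarrow\quad|\tilde x|\le R\ \mbox{ on }[0,1],\quad|\tilde x(1)|\le\lambda .
\end{equation}

Define $k=0$ for $t\in[jT,t_{j,1}]$. For $t\in[t_{j,\nu},t_{j,\nu+1}]$ define, using (\ref{scale}),
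\[
k(t,x)=s_\nu\,\zeta(\tilde x)\,v(\xi^{j,\nu},\tilde t,\tilde x).
\]
For fixed $\nu$, the part of $k$ carried by the intervals $[t_{j,\nu},t_{j,\nu+1}]$, $j\in\zz$, is of class $C^\infty$ and has bounded derivatives. It is bounded by $Cs_\nu$ with $C$ independent of $\nu$, and it vanishes for $|\Delta_{s_\nu}^{-1}x|\ge2R$. Hence $k$ is a bounded feedback, of class $C^\infty$ outside the points $(jT,0)$. It inherits every period of $f$ which lies in $T\nn$.

\emph{Step 3: two estimates for the local loop.} We claim that there is $r_1>0$ such that, for every $\eta\in(0,1)$, the following holds with some $\delta>0$.
\begin{enumerate}
\item[P1:] If $|x(t_0)|\le\delta$ and $\|w\|\le\delta$, then $|x(t)|\le\eta$ on $[t_0,t_0+2T]$.
\item[P2:] If $t_0\in[jT,t_{j,1}]$, $|x(t_0)|\le r_1$ and $\|w\|\le\delta$, then $|x((j+1)T)|\le\eta$.
\end{enumerate}
Let $M\ge1$ bound $|f(t,x,k(t,x),w)|$ for $|x|\le1$ and $|w|\le1$. We always take $\delta\le1$. Fix $\nu$ with $2Ms_\nu\le\eta/2$. If $|x(t')|\le\eta/2$ for some $t'\in[t_{j,\nu},(j+1)T]$, then
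\begin{equation}\label{tail}
|x(t)|\le\eta\qquad\mbox{on } [t',(j+1)T].
\end{equation}
By A4 and A1, there are a constant $L_1$ and a function $\omega\in\K_\infty$ such that, for small $|x|$ and $|w|$,
\begin{equation}\label{lin}
|f(t,x,0,w)|\le L_1|x|+\omega(|w|).
\end{equation}
For $t\in[jT,t_{j,\nu}]$, the map $k$ vanishes on a ball around $0$ which does not depend on $j$. So (\ref{lin}), Gronwall's inequality and (\ref{tail}) give the conclusion of P1 up to the first multiple of $T$ after $t_0$. Since $\eta$ is arbitrary, three successive applications give P1.

As $k=0$ on $[jT,t_{j,1}]$, (\ref{lin}) also gives $r_1>0$, independent of $\eta$, such that $|\Delta_{s_1}^{-1}x(t_{j,1})|\le1$ whenever $t_0\in[jT,t_{j,1}]$, $|x(t_0)|\le r_1$ and $\|w\|\le r_1$. On the intervals with indices $1,\dots,\nu-1$, write the contribution of $d$ as the term $e$ in (\ref{resc}). Only finitely many scales occur. So by A1, if $\delta$ is small, then $|e|\le1$ as long as $|\tilde x|\le2R$. The matrix $\Delta_{s_{i+1}}^{-1}\Delta_{s_i}=\Delta_2$ has norm $1/\lambda$. Hence (\ref{contr}) and induction give $|\Delta_{s_\nu}^{-1}x(t_{j,\nu})|\le1$. Thus $|x(t_{j,\nu})|\le s_\nu\le\eta/2$, and (\ref{tail}) gives P2.

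\emph{Step 4: conclusion.} By P1 and P2, there are $r_2>0$ and $\Upsilon\in\K_\infty$, with $\Upsilon(s)\ge s$, such that for $|x(t_0)|\le r_2$ and $\|w\|\le r_2$,
\begin{align*}
|x(t)|&\le\Upsilon(\max\{|x(t_0)|,\|w\|\})&&\mbox{on } [t_0,t_0+2T],\\
|x((j+1)T)|&\le\Upsilon(\|w\|)&&\mbox{if } t_0\in[jT,t_{j,1}].
\end{align*}
Choose $r_0\in(0,1]$ with $\Upsilon(r_0)\le r_2$. Let $|x(t_0)|\le r_0$ and $\|w\|\le r_0$, and let $jT$ be the first multiple of $T$ with $jT\ge t_0$. Then $|x(jT)|\le r_2$. By induction, $|x(iT)|\le\Upsilon(\|w\|)\le r_2$ for all $i>j$. Hence, with $\gamma=\Upsilon\circ\Upsilon$,
\begin{equation}\label{ft}
|x(t)|\le\gamma(\|w\|)\qquad\mbox{for } t\ge t_0+2T .
\end{equation}
So the local loop is locally ISS with radius $r_0$, gain $\gamma$ and $\beta(s,t)=\Upsilon(s)e^{2T-t}$. The number $T$ is a return time: take the standard norm, $r=r_0$, $r'=r_0/2$, $d_0=\Upsilon^{-1}(r_0/4)$ and $\tau=\min\{T/3,r_0/(4M)\}$.

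Let $u$ be the feedback given by Theorem \ref{T1}. It has the required smoothness and periodicity, and the closed loop is uniformly ISS. Let $t\ge t_0+4T$. If $\|w\|\le d_0$, then (iv) and (\ref{ft}) give $|x(t)|\le\gamma(\|w\|)$. If $\|w\|>d_0$, then (\ref{forget}) gives $|x(t)|\le\beta(r_0,0)+\gamma_1(\|w\|)$. So we may take $\gamma_2(s)=\gamma(s)+\gamma_1(s)+\beta(r_0,0)s/d_0$. \finis

\section{PROOF OF THEOREM 3}

We first show that a control which can be chosen pointwise can be replaced by a smooth one, at the cost of a uniformly small change in the Lyapunov function. The triangular structure plays no role in this step.

\begin{lemma}\label{L2}
Let $f$ satisfy A1$\,'$, let $V:X\to\rr$ be smooth, and let $\rho:\rr\to(0,\infty)$ be continuous. Let $Z\subset X$ be closed, and let $\eta>0$. Suppose that for each $q\in Z$ there is $u$ such that
\begin{equation}\label{clf}
\dot V(q,u,w)<-\rho(V(q))\qquad\mbox{whenever } |w|\le\rho(V(q)).
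\end{equation}
Then there are smooth maps $v$ and $h$ on $X$ such that $v=0$ near $E$, $h=0$ on $E$, $|h|\le\eta$, and
\[
(\dot V+\dot h)(q,v(q),w)<-\rho(V(q))\qquad\mbox{whenever } q\in Z,\ |w|\le\rho(V(q)).
\]
\end{lemma}

{\bf Proof.} \emph{Step 1: a covering.} The function
\[
D(q,u)=\rho(V(q))+\max_{|w|\le\rho(V(q))}\dot V(q,u,w)
\]
is continuous, since the substitution $d=\rho(V(q))d'$ turns the maximum into one over a fixed compact set. By (\ref{clf}), each point of $Z$ has a neighborhood on which $D(\cdot,u)<0$ for one constant $u$. This neighborhood contains the compact support of a smooth function with values in $[0,1]$ which equals $1$ near the point. One can take the product of a continuous function of $\xi$ and a $C^\infty$ function of $(t,x)$, with support of diameter at most $1$ in $x$.

For each compact set $Z\cap\{m\le|x|\le m+1\}$, $m=0,1,\dots$, finitely many such functions suffice. We obtain a finite or countable family of smooth functions $\phi_l:X\to[0,1]$, $l=1,2,\dots$, with compact supports $S_l$, together with vectors $u_l$ and numbers $c_l>0$, such that
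\begin{equation}\label{cover}
Z\subset\bigcup_l\{\phi_l=1\},\qquad D(q,u_l)\le-2c_l\quad\mbox{for } q\in S_l .
\end{equation}
Every compact set meets only finitely many $S_l$. So the sets $J(l)=\{j:S_j\cap S_l\ne\emptyset\}$ are finite, and we may define
\[
Y_l=\max_{j\in J(l)}|u_j|,\qquad M_l=2c_l+\max_{q\in S_l,\;|u|\le Y_l}|D(q,u)|,\qquad \eta_l=2^{-l}\min\Bigl\{\eta,\min_{j\in J(l)}c_j\Bigr\}.
\]

\emph{Step 2: pulses.} Let $0<\delta<1/5$. For $a,s\in[0,1]$ put
\[
\chi^\delta(a,s)=\sigma\Bigl(\frac s\delta-1\Bigr)\,\sigma\Bigl(\frac{a-s}\delta-1\Bigr).
\]
This function vanishes for $s\le\delta$ and for $s\ge a-\delta$, and it equals $1$ for $2\delta\le s\le a-2\delta$. Its $1$-periodic extension in $s$ is of class $C^\infty$.

Take a $1$-periodic $C^\infty$ function $\kappa^\delta:\rr\to[0,1]$, with mean value at most $5\delta$, which equals $1$ at all points within distance $2\delta$ of $\zz$. Put
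\[
b^\delta(a,s)=\sigma\Bigl(\frac a\delta-1\Bigr)\bigl(\kappa^\delta(s)+\kappa^\delta(s-a)\bigr),\qquad\bar b^\delta(a)=\int_0^1b^\delta(a,s)\,ds\le10\delta .
\]
Then
\begin{equation}\label{pure}
b^\delta(a,s)<1\quad\Longrightarrow\quad\chi^\delta(a,s)\in\{0,1\},\ \mbox{ and }\ \chi^\delta(a,s)=1\ \mbox{ if } a=1 .
\end{equation}
Indeed, let $s\in[0,1]$. If $a\le2\delta$, then $\chi^\delta=0$ and $a\ne1$. If $a>2\delta$, then $b^\delta<1$ forces $2\delta<s<1-2\delta$ and $|s-a|>2\delta$. In that case $\chi^\delta=1$ for $s<a$, and $\chi^\delta=0$ for $s>a$.

Finally, put
\[
H^\delta(a,s)=\int_0^s\bigl(\bar b^\delta(a)-b^\delta(a,s')\bigr)\,ds' .
\]
This function is of class $C^\infty$ and $1$-periodic in $s$, so it is bounded together with $\partial_aH^\delta$. It vanishes for $s\in\zz$. The functions $\chi^\delta,b^\delta,H^\delta$ all vanish for $a\le\delta$.

\emph{Step 3: the control and the corrector.} Let $\delta_l\in(0,1/5)$ and $\omega_l\in T^{-1}\nn$ be parameters to be chosen. For $q=(\xi,t,x)$ put
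\[
\chi_l(q)=\chi^{\delta_l}(\phi_l(q),\omega_lt),\qquad b_l(q)=b^{\delta_l}(\phi_l(q),\omega_lt),\qquad h_l(q)=\frac{M_l}{\omega_l}H^{\delta_l}(\phi_l(q),\omega_lt),
\]
and define
\[
v=\sum_lu_l\,\chi_l\prod_{j<l}(1-\chi_j),\qquad h=\sum_lh_l .
\]
The $l$th terms are supported in $S_l$. So both sums are locally finite, and $v$ and $h$ are smooth. Since $\omega_lT\in\nn$, we have $v=0$ near $E$ and $h=0$ on $E$. The coefficients of the $u_l$ in $v$ are nonnegative, and their sum is at most $1$. Therefore $|v|\le Y_l$ on $S_l$, \emph{whatever the parameters are}.

Differentiation gives
\[
\dot h_l=M_l\bigl(\bar b^{\delta_l}(\phi_l)-b_l\bigr)+\frac{M_l}{\omega_l}\,\partial_aH^{\delta_l}(\phi_l,\omega_lt)\,\dot\phi_l .
\]
The function $\dot\phi_l(q,u,w)$ does not depend on the parameters, and it is bounded for $q\in S_l$, $|u|\le Y_l$, $|w|\le\rho(V(q))$. For each $l$, first choose $\delta_l$ with $10\delta_lM_l\le\eta_l/2$. Then choose $\omega_l$ so large that $|h_l|\le\eta_l$ and that the last term above is at most $\eta_l/2$ on this set. It follows that $|h|\le\eta$ and
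\[
\dot h_l(q,v(q),w)\le\eta_l-M_lb_l(q)\qquad\mbox{for } q\in S_l,\ |w|\le\rho(V(q)).
\]
If $q\in S_j\cap S_l$, then $\eta_l\le2^{-l}c_j$. Summing over $l$ and using $b_l\ge0$, we obtain, for every $j$,
\begin{equation}\label{hdot}
\dot h(q,v(q),w)\le c_j-M_jb_j(q)\qquad\mbox{for } q\in S_j,\ |w|\le\rho(V(q)).
\end{equation}

\emph{Step 4: the inequality.} Let $q\in Z$ and $|w|\le\rho(V(q))$. It suffices to show that $D(q,v(q))+\dot h(q,v(q),w)<0$. There are two cases.

1) $b_j(q)\ge1$ for some $j$. Then $q\in S_j$, so $D(q,v(q))\le M_j-2c_j$. By (\ref{hdot}), $D+\dot h\le-c_j<0$.

2) $b_l(q)<1$ for all $l$. By (\ref{pure}), every $\chi_l(q)$ is $0$ or $1$. By (\ref{cover}) and (\ref{pure}), at least one of them is $1$. Let $j$ be the first such index. Then $q\in S_j$ and $v(q)=u_j$. By (\ref{cover}) and (\ref{hdot}), $D+\dot h\le-2c_j+c_j<0$. \finis

{\bf Proof of Theorem \ref{T3}.} \emph{Reduction to the standard norm.} Every Euclidean norm has the form $|x|_*=|Sx|$ with an invertible lower triangular matrix $S$; this is the Cholesky factorization with the coordinates in reverse order. Let $S_{ij}$ be the blocks of $S$. In the coordinates $\hat x=Sx$, the $i$th right side is $S_{ii}f_i+\sum_{j<i}S_{ij}f_j$. The last sum does not involve $x_{i+1}$, and $S_{ii}$ is invertible. For $i<n$ and fixed $x_1,\dots,x_i$, the map $x_{i+1}\mapsto\hat x_{i+1}$ is a bijection. So the new family is triangular and satisfies A1$'$ and A2$'$. We may therefore assume that $|\cdot|_*=|\cdot|$.

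\emph{Induction on $n$.} We prove the statement for all $\eps$ and $\rho$ simultaneously. Put $\eta=\eps/3$ and $\rho_1(s)=\rho(s+\eta)$, and write $x=(z,x_n)$.

If $n\ge2$, apply the induction hypothesis to the first $n-1$ equations, with $x_n$ as the control and with $\eta,\rho_1$ in place of $\eps,\rho$. This gives a function $U_0(\xi,t,z)$ and a control $\alpha(\xi,t,z)$. If $n=1$, then $z$ is absent, and we put $U_0=0$ and $\alpha=0$. In both cases define the smooth function
\begin{equation}\label{V}
V=U_0+\frac{\eta\,|x_n-\alpha|^2}{\eta+|\alpha|^2}.
\end{equation}
On $E$ we have $\alpha=0$ and $U_0=|z|^2$, so $V=|x|^2$. The function $V$ is proper: a bound on $V$ bounds $U_0$, hence $z$, hence $\alpha$ and $|U_0|$, and hence $x_n$. The Cauchy--Schwarz inequality gives
\[
(|x_n|+|\alpha|)^2\le\bigl(1+|\alpha|^2/\eta\bigr)\bigl(|x_n|^2+\eta\bigr).
\]
So the fraction in (\ref{V}) is at most $|x_n|^2+\eta$, however large $\alpha$ may be. Consequently
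\begin{equation}\label{Vup}
V\le|x|^2+2\eta .
\end{equation}

We now check (\ref{clf}), with $\rho_1$ in place of $\rho$, at each point $q$ of the closed set $Z=\{V\ge\eta\}$.

1) Suppose that $x_n=\alpha$. The fraction in (\ref{V}) vanishes at $q$ together with its first derivatives. Thus $U_0=V\ge\eta$, which excludes $n=1$, and $\dot V=\dot U_0$ for every $u$. So (\ref{clf}) is property (c) of $U_0$ and $\alpha$.

2) Suppose that $x_n\ne\alpha$. Then $p=\partial_{x_n}V(q)\ne0$. The derivative $\dot V$ is the sum of $\langle p,f_n(q,u,w)\rangle$ and of terms which do not involve $u$ and are bounded for $|w|\le\rho_1(V(q))$. So A2$'$, with $R$ large enough, gives (\ref{clf}).

Let $v$ and $h$ be given by Lemma \ref{L2}, and put $U=V+h$. Property (a) holds because $h=0$ on $E$ and $v=0$ near $E$. Since $|h|\le\eta$, the function $U$ is proper, and (\ref{Vup}) gives $U\le|x|^2+\eps$. This is (b). Finally, let $U(q)\ge\eps$ and $|w|\le\rho(U(q))$. Then $V(q)\ge2\eta$, so $q\in Z$. Also $\rho(U(q))\le\rho(V(q)+\eta)=\rho_1(V(q))$. Therefore
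\[
\dot U(q,v(q),w)<-\rho_1(V(q))\le-\rho(U(q)),
\]
which is (c). \finis

\end{document}
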